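# Worst-case algebraic degree of the projection onto the solution set of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [A. Lin, *Adv. Model. Optim.* 9(1), 2007], a regularized central path was used to project a point onto the primal-dual solution set of any solvable semidefinite program without duality gap. For rational data this projection is algebraic. We ask how large its degree can be over all such programs, assuming neither genericity nor strict feasibility. For every matrix size $n$ and number of constraints $m$, we find the exact maximum for the primal projection and for the dual projection. The maximum for the pair is at most the sum of these two numbers. We determine it within a factor of two in all cases, and exactly when $m$ or $\binom{n+1}2-m$ is at most $\binom{\lceil n/2\rceil+1}2$. We also show that, for generic data, the path equations have $2^nP_m(n)$ complex solutions, where $P_m$ is an explicit polynomial of degree $2m$.

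**Keywords:** semidefinite program, projection, regularized central path, algebraic degree

## 1 Introduction

We write $S^n$ for the real symmetric $n\times n$ matrices and $N=\binom{n+1}2$ for the dimension of this space. We use the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ on $S^n$, the standard one on $\mathbb R^m$, and the induced norms. Consider the semidefinite program (SDP) and its dual

$$
\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle:\ C-\mathcal A^*(y)\succeq0\},\tag{1}
$$

where $\mathcal A:S^n\to\mathbb R^m$ is surjective and $1\le m\le N$. Suppose that the solution sets $S_p$ and $S_d$ are nonempty and that the two optimal values agree. Let $(X_Q,y_q)$ be the point of $S_p\times S_d$ nearest to a given $(Q,q)$.

Extending a method of [Zhao and Li, 2002] for linear programs, the algorithm of [Lin, 2007] converges to $(X_Q,y_q)$. It follows the positive definite solution of

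$$
\begin{cases}XS=\mu I,\\ S=C-\mathcal A^*(y)+\varepsilon(X-Q),\\ \mathcal A(X)+\varepsilon(y-q)=b,\end{cases}\tag{2}
$$

with $\varepsilon=\mu^p$ and $0<p<1$, as $\mu\to0$.

By an *instance* we mean rational data $(\mathcal A,b,C,Q,q)$ satisfying the assumptions above. For a vector $\zeta$, let $\deg\zeta=[\mathbb Q(\zeta):\mathbb Q]$. Our question is: **how large can $\deg(X_Q,y_q)$ be among the instances of size $(n,m)$?**

The degree of the solution of a generic SDP was studied in [Nie, Ranestad and Sturmfels, 2010] and computed in general in [von Bothmer and Ranestad, 2009]. Its polynomial dependence on $n$ was proved in [Manivel et al., 2024]. For the degree of the ordinary central path, see [Hoşten, Shankar and Torres, 2021] and the bound $2^{O(m+n^2)}$ in [Basu and Mohammad-Nezhad, 2022].

A generic SDP has only one solution, so the projection matters only for nongeneric programs. Their solution sets may lie in irrational faces of the cone, and the projection problem may have no Lagrange multiplier. Moreover, separate bounds on $\deg X_Q$ and $\deg y_q$ control the pair only through their product.

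System (2) overcomes these difficulties. We count its complex solutions for generic data (Theorem 3.4) and obtain the projection of every instance as a limit. This gives the exact maxima of $\deg X_Q$ and $\deg y_q$, and a bound for the pair that does not exceed their sum (Theorem 4.5). For fixed $m$ and large $n$, this bound is attained and equals

$$
\big(1+O(1/n)\big)\binom n{\lceil n/2\rceil}\frac{(n^2/4)^m}{m!}.
$$

For $m$ roughly between $n^2/8$ and $3n^2/8$, we determine the maximum for the pair only within a factor of two. A second bound, in terms of $\dim S_p$ and $\dim S_d$, extends the bound of Nie, Ranestad and Sturmfels to all instances (Theorem 4.4).

Two auxiliary counts, called $e_r$ and $f_r$ below, are Euclidean distance degrees. The expression for $f_r$ as a sum of polar degrees is essentially that of [Draisma et al., 2016]. The Frobenius norm requires a correction to such sums. A formula for this correction was conjectured for square matrices of corank one in [Ottaviani, Spaenlehauer and Sturmfels, 2014], and general topological formulas appear in [Maxim, Rodriguez and Wang, 2020; 2026]. We compute the correction needed here directly, using vector bundle resolutions as von Bothmer and Ranestad do. We use standard intersection theory from [Fulton, 1998].

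Section 2 defines the numbers in our results. Section 3 shows that they count solutions, and Section 4 applies the counts to the projection.

## 2 Formulas

Let $V$ be the space of complex symmetric $n\times n$ matrices, with $\langle\cdot,\cdot\rangle$ extended bilinearly. For $0\le r\le n$, put

$$
\Gamma_r=\{(X,S)\in V\times V:\ XS=0,\ \operatorname{rank}X\le r,\ \operatorname{rank}S\le n-r\}.
$$

This variety is irreducible of dimension $N$. It is a *bicone*: each of the two factors may be scaled separately. The pairs of ranks exactly $r$ and $n-r$ form a smooth open subset $\Gamma_r^\circ$, in which the real positive semidefinite pairs are Zariski dense.

Let $Z\subset\mathbb C^M\times\mathbb C^M$ have pure dimension $M$. Its bidegree $\deg_jZ$ is the number of its points in $L\times L'$, where $L$ and $L'$ are generic affine spaces of codimension $j$ and dimension $j$, respectively. The ordinary degree of $Z$ is at most $\sum_j\deg_jZ$. Indeed, this sum is the degree of the cone over the closure of $Z$ in $\mathbb P^M\times\mathbb P^M$, and $Z$ is a linear section of that cone.

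Put $\gamma_{r,j}=\deg_j\Gamma_r$. This is the algebraic degree of SDP, denoted $\delta(j,n,n-r)$ by Nie, Ranestad and Sturmfels, with $\gamma_{0,0}=\gamma_{n,N}=1$. The dimensions of the two projections of $\Gamma_r$ show that

$$
\gamma_{r,j}=0\quad\text{unless}\quad\binom{r+1}2\le j\le N-\binom{n-r+1}2.\tag{3}
$$

For $k\ge1$, define

$$
R=\prod_{i=1}^k\frac t{1-2tx_i}\prod_{l<i}\Big(1+\frac t{1-t(x_l+x_i)}\Big),\qquad
K=\prod_{i=1}^k2x_i\Big(1+\frac1{x_i}\Big)^n\prod_{l<i}\frac{x_i^2-x_l^2}{(x_i+1)^2-x_l^2}.
$$

Expand $R$ in powers of $t$, and each factor of $K$ in powers of $1/x_i$. Set

$$
\lambda_{k,j}(n)=\frac1{k!}\,[t^jx_1^{-1}\cdots x_k^{-1}]\,RK.
$$

If the coefficients are extracted in the order $t,x_k,\dots,x_1$, every sum involved is finite. Also set $\lambda_{0,0}=1$ and $\lambda_{0,j}=0$ for $j>0$. For example,

$$
\lambda_{1,j}=2^j\binom n{j+1}\quad(j\ge1),\qquad\lambda_{2,2}=12\binom n4,\qquad\lambda_{2,3}=4(4n-11)\binom n4.
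$$

Our results are expressed through

$$
d_r=\sum_{k=0}^{\min(r,n-r)}\binom{n-2k}{r-k}\sum_{j\le m}\lambda_{k,j}(n),\qquad e_r=d_r-\sum_{j<m}\gamma_{r,j},\qquad f_r=\sum_{j\le m}\gamma_{r,j},\tag{4}
$$

and

$$
P_m(n)=\sum_{0\le k\le j\le m}4^{-k}\lambda_{k,j}(n).
$$

Thus $P_1=1+\frac12\binom n2$ and $P_2=P_1+\binom n3+\frac34\binom n4$.

**Lemma 2.1** *We have $\lambda_{k,j}=0$ for $j<k$. For $j\ge k$, $\lambda_{k,j}$ is a polynomial in $n$ of degree at most $k+j$, and $\lambda_{k,k}$ has leading term $n^{2k}/k!$. Hence $P_m$ has leading term $n^{2m}/(4^mm!)$.*

*Proof.* The series $R$ is divisible by $t^k$, and $[t^j]R$ has degree at most $j-k$ in $x$. Each fraction in the second product of $K$ is $1$ plus terms of negative total degree.

Write $(1+1/x_i)^n=\sum_{s_i}\binom n{s_i}x_i^{-s_i}$. No other factor depends on $n$. A term of total degree $-k$ in $x$ requires $\sum s_i\le k+j$, which proves polynomiality and the degree bound. If $j=k$ and $\sum s_i=2k$, every fraction must contribute $1$, so every $s_i$ equals $2$. This term is $2^k\binom n2^k/k!$. ■

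## 3 Counting the solutions

### 3.1 Matrices of square zero

Let

$$
\Lambda=\{(X,W)\in V\times V:\ X^2=0,\ XW=WX\}.
$$

On $\Lambda$ the product $XW$ is nilpotent, so $\langle X,W\rangle=0$. Let $\Lambda_k^\circ$ be the part of $\Lambda$ where $\operatorname{rank}X=k$, and let $\Lambda_k$ be its closure.

**Lemma 3.1** *If $2k\le n$, then $\Lambda_k^\circ$ is smooth of pure dimension $N$, the group $O(n,\mathbb C)$ permutes its components transitively, and $\deg_j\Lambda_k=\lambda_{k,j}(n)$. If $2k>n$, then $\lambda_{k,j}(n)=0$.*

*Proof.* The case $k=0$ is clear. Let $1\le k\le n/2$. Let $G$ be the variety of $k$-dimensional subspaces $U\subset\mathbb C^n$ that are isotropic for $u^Tv$. Let $F$ be the variety of complete flags $0=U_0\subset\dots\subset U_k=U$ with $U\in G$. Put

$$
L_i=U_i/U_{i-1},\qquad\mathcal E_i=U_{i-1}^\perp/U_{i-1},\qquad x_i=c_1(L_i^*).
$$

Then $F$ is a tower of quadric bundles. Its $i$-th stage has class $2x_i$ in the bundle $\mathbb P(\mathcal E_i)$ of lines, and has fibre dimension $n-2i$.

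Let $\mathcal W_G\subset G\times V$ and $\mathcal W_F\subset F\times V$ be the bundles of matrices preserving $U$ and the flag, respectively. A matrix preserving $U_1,\dots,U_{i-1}$ induces a self-adjoint map of $\mathcal E_i$, and every such map occurs. So $\mathcal W_F$ is obtained by taking successive kernels of surjections onto the bundles $\operatorname{Hom}(L_i,\mathcal E_i/L_i)$, of ranks $n-2i+1$. Its total space therefore has dimension $N-k$. A matrix preserving $U$ can restrict to any endomorphism $T$ of $U$. Hence $\mathcal W_F\to\mathcal W_G$ is proper of degree $k!$.

Identify $S^2U$ and $\wedge^2U$ with the symmetric and skew matrices whose range lies in $U$. The total space of $S^2U\oplus\mathcal W_G$ has dimension $N+\binom k2$. On it, consider the section

$$
WX-XW=TX-(TX)^T
$$

of $\wedge^2U$. The matrices $X$ of rank $k-i$ have codimension $\binom{i+1}2$. For such an $X$, the section is a linear function of $W$ of rank $\binom k2-\binom i2$. The corresponding part of the zero locus thus has dimension $N-i$.

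The part with $i=0$ is cut out transversally. It equals $\Lambda_k^\circ$, because there $U$ is the range of $X$. It is a vector bundle over the set of square-zero matrices of rank $k$, which is one $O(n,\mathbb C)$-orbit by Witt's theorem. This proves the first two assertions.

Now compactify both copies of $V$ to $\mathbb P^N$, with hyperplane classes $\alpha$ and $\beta$. The zero locus is a bicone, so it acquires no component at infinity. By the projection formula,

$$
k!\sum_j(\deg_j\Lambda_k)\,\alpha^{N-j}\beta^j=\int_F\frac{\alpha^N\prod_{l<i}(\alpha+\beta-x_l-x_i)}{\prod_{l\le i}(\alpha-x_l-x_i)}\prod_ic_{\rm top}\big(\operatorname{Hom}(L_i,\mathcal E_i/L_i)\otimes\mathcal O(\beta)\big).
$$

The fraction imposes $X\in S^2U$ and $WX=XW$. The last product imposes $W\in\mathcal W_F$.

Set $\alpha=1/t$ and $\beta=1$, and multiply by $t^N$. The fraction becomes $R$. The $i$-th top Chern class becomes $\chi_i(x_i+1)$, where $\chi_i(x)=\prod(x+\rho)$ and $\rho$ runs over the Chern roots of $\mathcal E_i$. The Whitney formula gives

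$$
\chi_i(x)=\frac{x^n}{\prod_{l<i}(x^2-x_l^2)}.
$$

Push-forward from $\mathbb P(\mathcal E_i)$ sends a polynomial $g(x_i)$ to $[x_i^{-1}]\,g(x_i)/\chi_i(x_i)$. Integration over the $i$-th stage, with its Chern class included, is therefore the operation

$$
g\longmapsto[x_i^{-1}]\ 2x_i\,g\,\frac{\chi_i(x_i+1)}{\chi_i(x_i)}.\tag{5}
$$

The product of the multipliers in (5) is $K$. Thus $\deg_j\Lambda_k=\lambda_{k,j}(n)$.

Finally, let $2k>n$ and $i=\lfloor n/2\rfloor+1$. The extractions in $x_{i-1},\dots,x_1$ are still integration over the variety of flags of length $i-1$. On that variety $\mathcal E_i$ has rank $0$ or $1$, and $\chi_i(x)$ is $1$ or $x$. The expression in (5) is then a polynomial in $x_i$, so its coefficient of $x_i^{-1}$ vanishes. ■

The next lemma explains the binomial coefficients in (4).

**Lemma 3.2** *Let $Z_r\subset V\times V\times\mathbb C$ be the closure of*

$$
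\{(X,W,z):\ z\ne0,\ (X,X-zW)\in\Gamma_r\}.
$$

*The divisor of $z$ on $Z_r$ is $\sum_{k\le\min(r,n-r)}\binom{n-2k}{r-k}[\Lambda_k]$.*

*Proof.* Points of $Z_r$ satisfy

$$
X(X-zW)=0,\qquad XW=WX.\tag{6}
$$

So the divisor is supported on $\Lambda$. By Lemma 3.1 and orthogonal invariance, it suffices to work near one point of each $\Lambda_k^\circ$.

Fix a nonzero symmetric $2\times2$ matrix $J$ with $J^2=0$, and distinct nonzero numbers $\omega_1,\dots,\omega_{n-k}$. Take

$$
X_0=J^{\oplus k}\oplus0,\qquad W_0=\bigoplus_{i\le k}(\omega_iI+J)\oplus\operatorname{diag}(\omega_{k+1},\dots,\omega_{n-k}).
$$

For $W$ near $W_0$, the spectral subspaces of the eigenvalue clusters are mutually orthogonal and have orthonormal bases depending holomorphically on $W$. In these bases $W$ is block diagonal, and so is every $X$ commuting with it.

On a block $(w)$ of size one, (6) says that the entry of $X$ is $0$ or $zw$. On a block of size two, write $W=\omega I+T$, where $T\ne0$ is traceless and $T^2=\sigma I$. Commutation gives $X=uI+vT$, with $v$ near $1$. Then (6) is equivalent to

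$$
u=\frac{vz\omega}{2v-z},\qquad\sigma=\Big(\frac{z\omega}{2v-z}\Big)^2.
$$

The $k$ functions $\sigma$ have independent differentials at $W_0$, as one sees by varying one block at a time.

Thus the solutions of (6) near $(X_0,W_0,0)$ form $2^{n-2k}$ smooth branches of dimension $N+1$. On each branch, $z$ is a local coordinate whose zero set is a neighborhood of $(X_0,W_0)$ in $\Lambda_k^\circ$.

For $z\ne0$, the blocks of size two of $X$ and $X-zW$ are nonzero and have product zero. Each therefore has rank one. So $Z_r$ consists locally of the branches in which exactly $r-k$ blocks of size one have entry $zw$. There are $\binom{n-2k}{r-k}$ of them. ■

### 3.2 The case $\mu=0$

For $(\theta,\tau)\in\{(1,1),(1,0),(0,1)\}$, consider the system

$$
\theta X-S-\mathcal A^*(y)=B,\qquad\mathcal A(X)+\tau y=c,\qquad(X,S)\in\Gamma_r.\tag{7}
$$

The three cases correspond to regularizing both variables, only $X$, and only $y$.

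**Lemma 3.3** *For generic $(\mathcal A,B,c)$, all solutions of (7) are simple and have $(X,S)\in\Gamma_r^\circ$. Their number is $d_r$, $e_r$ and $f_r$ in the three cases, respectively.*

*Proof.* The solutions form a fibre of a map $\Gamma_r\times\mathbb C^m\to V\times\mathbb C^m$ between varieties of equal dimension. This gives the first assertion.

*Compactification.* Put $W=\theta X-S$. Embed $\Gamma_r$ in $\mathbb P^{2N}\times\mathbb P^N\times\mathbb P^N$ by $([X:W:1],[X:1],[W:1])$, and let $\bar\Gamma$ be the closure. Write its points as

$$
([X:W:z],\ [X':x],\ [W':w]),
$$

and let $H,H_1,H_2$ be the three hyperplane classes. The subschemes $E_1=\{X=z=0\}$ and $E_2=\{W=z=0\}$ are disjoint Cartier divisors, and $H_i=H-E_i$.

The first equation of (7) says that $W-B\in\operatorname{range}\mathcal A^*$. This gives $N-m$ sections of $H_2$ and expresses $y$ as an affine function of $W$. The second equation gives $m$ sections of $H$ if $\tau=1$, and $m$ sections of $H_1$ if $\tau=0$.

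*Intersection numbers.* On $E_2$, the pair $(X,W')$ lies in $\Lambda$ if $\theta=1$ and in $\Gamma_r$ if $\theta=0$. So $E_2\cap\{w=0\}$ has dimension at most $N-2$ and contains no component of $E_2$.

In the chart $w=1$, $X\neq0$, we have $W=zW'$. There $\bar\Gamma$ is the quotient, by scaling of $(X,z)$, of $Z_r$ if $\theta=1$ and of $\Gamma_r\times\mathbb C$ if $\theta=0$. Lemmas 3.1 and 3.2 give, for $1\le j\le N$,

$$
E_2H^{j-1}H_2^{N-j}=\ell_j:=\begin{cases}\sum_k\binom{n-2k}{r-k}\lambda_{k,j}(n),&\theta=1,\\ \gamma_{r,j},&\theta=0.\end{cases}
$$

Also $H_2^N=\ell_0$. For $\theta=0$ this is the definition of $\gamma_{r,0}$. For $\theta=1$, the matrices $X$ over a generic $W$ are obtained by retaining $r$ of its eigenvalues. Since $H-H_2=E_2$, summation gives

$$
H^mH_2^{N-m}=\sum_{j\le m}\ell_j,
$$

which is $d_r$ if $\theta=1$ and $f_r$ if $\theta=0$.

Now let $\theta=1$. On $E_1$ we have $(X',W)\in\Gamma_r$, so no component of $E_1$ lies in $x=0$. In the chart $x=1$, $W\ne0$, the defining condition is $(X',zX'-W)\in\Gamma_r$. The divisor $z=0$ is thus the reduced projectivization of $\Gamma_r$ in its second factor. Since $H=H_2$ on $E_1$,

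$$
(H^m-H_1^m)H_2^{N-m}=\sum_{j<m}E_1H_1^jH_2^{N-1-j}=\sum_{j<m}\gamma_{r,j}.
$$

Hence $H_1^mH_2^{N-m}=e_r$.

*No solutions at infinity.* It remains to exclude common zeros with $z=0$. This needs an argument because the same $\mathcal A$ occurs in both equations. If $X,W\ne0$ and $\langle X,W\rangle=0$, then the condition

$$
X\in\ker\mathcal A\subset W^\perp\tag{8}
$$

is impossible for $m=N$. For $m<N$ it has codimension $m(N-m)-(m-1)(N-m-1)=N-1$. There are four cases.

(i) *Points of $E_2$.* The equations are $\mathcal A(X)=0$ and $W'-wB\in\operatorname{range}\mathcal A^*$, with $(X,W')$ in $\Lambda$ or $\Gamma_r$. Points with $w\ne0$ form a family of dimension at most $N-1$, and each imposes $N$ conditions on the data. Points with $w=0$ form a family of dimension at most $N-2$, and each imposes (8).

(ii) *Points outside $E_2$, with $\tau=1$.* Here $0\ne W=\mathcal A^*(y)$ and $\mathcal A(X)=-y$. Thus $X,y\ne0$ and $\langle X,W\rangle+y^Ty=0$. Up to scale, these triples $(X,W,y)$ form a family of dimension at most $N+m-2$. Each imposes $N+m-1$ independent affine conditions on $\mathcal A$.

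(iii) *Points of $E_1$, with $\tau=0$.* The equations are $\mathcal A(X')=xc$ and $W\in\operatorname{range}\mathcal A^*$. The count in (i) applies, with $x$ in place of $w$.

(iv) *Points outside $E_1\cup E_2$, with $\tau=0$.* Here (8) holds, so $\operatorname{tr}X^2=\langle X,W\rangle=0$. Since $X\ne0$, we have $r\ge1$, and this equation is nontrivial on $\Gamma_r$. These points form a family of dimension at most $N-2$.

In each case the number of conditions exceeds the dimension of the family. Generic data therefore admit no such point. ■

As a check, both $d_r$ and $f_r$ must equal the degree of $\Gamma_r$ when $m=N$. For $n=4$ and $r=2$, formula (4) gives $d_2=6+2(12+16+8)+(12+20+12)=122$. The known degrees of SDP give $f_2=10+30+42+30+10=122$.

### 3.3 The case $\mu>0$

For a linear program, Bézout's theorem bounds the number of isolated solutions of the analogue of (2) by $2^n$, whatever $m$ is. For an SDP, the count grows with $m$.

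**Theorem 3.4** *Fix $\mu,\varepsilon>0$ and $(Q,q)$. For generic $(\mathcal A,b,C)$, system (2) has exactly $\sum_rd_r=2^nP_m(n)$ complex solutions.*

*Proof.* Replace $S$ by $\varepsilon S$ and put $\nu=\mu/\varepsilon$. Then (2) consists of $XS=\nu I$ and the linear equations of (7), with $\theta=\tau=1$ and data

$$
(\mathcal A/\varepsilon,\ Q-C/\varepsilon,\ q+b/\varepsilon).
$$

Fix generic data and let $\nu$ vary.

The solutions remain bounded when $\nu$ is bounded. Otherwise they would have a limit in $\mathbb P^{2N}\times\mathbb P^N\times\mathbb P^N$ satisfying $z=0$, $X(X-W)=0$, $XW'=W'X$ and the linear equations. Cases (i) and (ii) above exclude all such points.

At $\nu=0$ there are $\sum_rd_r$ solutions. Each is simple and lies in some $\Gamma_r^\circ$. After a congruence, such a solution has $X=\operatorname{diag}(I,0)$ and $S=\operatorname{diag}(0,I)$. The nearby points of $\{XS=\nu I\}$ are

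$$
X=g\operatorname{diag}(X_1,\nu S_2^{-1})g^T,\qquad S=g^{-T}\operatorname{diag}(\nu X_1^{-1},S_2)g^{-1},
$$

with $g$ block lower unitriangular. Here $(g,X_1,S_2,\nu)$ are local coordinates. By the implicit function theorem each solution continues uniquely to small $\nu$, and by boundedness there are no others.

So the count for generic data and generic $\nu$ is $\sum_rd_r$. Scaling $(X,y,S,B,c)$ by $s$ and $\nu$ by $s^2$ gives the same generic count for every fixed $\nu\ne0$. Finally, $\sum_r\binom{n-2k}{r-k}=2^{n-2k}$, and the terms of $P_m(n)$ with $2k>n$ vanish by Lemma 3.1. ■

## 4 Degree of the projection

We begin with the standard fact that a limit along a rational curve cannot raise the degree.

**Lemma 4.1** *Let $\pi:Z\to\mathbb C^L$ be a morphism of affine varieties over $\mathbb Q$. Suppose it is a finite unramified covering of degree $D$ over a Zariski open set $\Omega$ defined over $\mathbb Q$. Let $\omega(s)\in\mathbb Q(s)^L$ meet $\Omega$. Suppose that $\pi(p_i)=\omega(s_i)$, where $0\ne s_i\to0$, and that a fixed group of coordinates of $p_i$ converges to $\zeta$. Then $\deg\zeta\le D$.*

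*Proof.* Let $\xi$ be a rational linear form in these coordinates. The product of $T-\xi(p)$ over $p\in\pi^{-1}(\omega(s))$ belongs to $\mathbb Q(s)[T]$. Clear denominators and divide by the largest possible power of $s$. Letting $s_i\to0$, we obtain a nonzero rational polynomial of degree at most $D$ that vanishes at $\xi(\zeta)$. Thus $\zeta$ is algebraic, and we may choose $\xi$ so that $\xi(\zeta)$ generates $\mathbb Q(\zeta)$. ■

Next we reach any instance through generic data. Fix an instance and arbitrary real $(\mathcal A',b',C')$, and put

$$
\mathcal A_s=\mathcal A+s^3\mathcal A',\qquad b_s=b+s^2\mathcal A(I)+s^3b',\qquad C_s=C+s^2I+s^3C'.
$$

For the same three pairs $(\theta,\tau)$, consider

$$
\begin{cases}XS=0,\quad X,S\succeq0,\\ S=C_s-\mathcal A_s^*(y)+\theta s(X-Q),\\ \mathcal A_s(X)+\tau s(y-q)=b_s.\end{cases}\tag{9}
$$

The following proof adapts the monotonicity argument of [Lin, 2007, Section 4].

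**Lemma 4.2** *For every real $(Q,q)$, system (9) has a solution for all small $s>0$. As $s\to0$, we have $X\to X_Q$ if $\theta=1$, and $y\to y_q$ if $\tau=1$.*

*Proof.* Put $S_q=C-\mathcal A^*(y_q)$. Since $\mathcal A$ is surjective, there is a matrix

$$
\hat X=X_Q+s^2I+O(s^3)\succ0\qquad\text{with}\qquad\mathcal A_s(\hat X)=b_s.
$$

Also $\hat S:=C_s-\mathcal A_s^*(y_q)=S_q+s^2I+O(s^3)\succ0$. Since there is no duality gap, $\langle\hat X,\hat S\rangle=O(s^2)$.

In the cases $(1,0)$ and $(0,1)$, (9) is the optimality system of the strictly feasible perturbed primal or dual, with a quadratic regularization term. In the case $(1,1)$, it is the optimality system for minimizing

$$
\langle C_s,X\rangle+\langle q,b_s-\mathcal A_s(X)\rangle+\tfrac1{2s}\|b_s-\mathcal A_s(X)\|^2+\tfrac s2\|X-Q\|^2
$$

over $X\succeq0$. Hence a solution exists in each case.

Computing $\langle X-\hat X,S-\hat S\rangle$ from (9) gives

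$$
\theta\langle X-\hat X,X-Q\rangle+\tau\langle y-y_q,y-q\rangle+\frac{\langle X,\hat S\rangle+\langle\hat X,S\rangle}s=\frac{\langle\hat X,\hat S\rangle}s=O(s).\tag{10}
$$

Both $\langle X,\hat S\rangle$ and $\langle\hat X,S\rangle$ are nonnegative. So $\theta X$ and $\tau y$ are bounded, and these two inner products are $O(s)$.

Pass to a sequence on which $\theta X\to\bar X$ and $\tau y\to\bar y$. If $\theta=1$, then $\bar X$ is feasible and $\langle\bar X,S_q\rangle=0$, so $\bar X\in S_p$. Similarly, $\bar y\in S_d$ if $\tau=1$. By (10) and the characterization of a projection,

$$
\theta\|\bar X-X_Q\|^2+\tau\|\bar y-y_q\|^2\le\theta\langle\bar X-X_Q,Q-X_Q\rangle+\tau\langle\bar y-y_q,q-y_q\rangle\le0.
$$

This identifies every limit point. ■

For the lower bounds we use Hilbert's irreducibility theorem in the following form [Lang, 1983, Chapter 9]. If the variety $Z$ in Lemma 4.1 is irreducible over $\mathbb Q$ and $D\ge1$, then the rational points whose fibre is a single Galois orbit of size $D$ are dense in $\mathbb R^L$.

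**Lemma 4.3** *If $e_r>0$, some instance has $\deg X_Q=e_r$. If $f_r>0$, some instance has $\deg y_q=f_r$.*

*Proof.* The variety of data and solutions of (7) is irreducible, since $B$ and $c$ are determined by $(\mathcal A,X,S,y)$. Its real points with $X,S\succeq0$ are Zariski dense. If the generic count is positive, their image in the data space is semialgebraic and Zariski dense, so it has an interior point.

Hilbert's theorem now gives generic rational data whose solutions form one Galois orbit and include a real solution with $X,S\succeq0$. Two distinct solutions cannot share $X$ or share $S$, since otherwise the whole line through them would consist of solutions. Therefore $\deg X=e_r$ in the case $(1,0)$. In the case $(0,1)$, $y$ determines $S$, so $\deg y=f_r$.

In the first case, take $C=0$, $b=c$ and $Q=B$. Then (7) certifies that $X=X_Q$. In the second case, take $b=0$, $C=-B$ and $q=c$. Then (7) certifies that $y=y_q$. In both cases, both programs in (1) attain the optimal value $0$. ■

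Our first bound shows how the degree depends on the amount of nonuniqueness.

**Theorem 4.4** *Every instance satisfies*

$$
\deg(X_Q,y_q)\le\max_r\sum_{j=m-\dim S_d}^{m+\dim S_p}\gamma_{r,j}.
$$

*Proof.* Take $(\mathcal A',b',C')=0$ and put $M=N+m$. For $s\ne0$, define $G_r(s)\subset\mathbb C^M\times\mathbb C^M$ by

$$
G_r(s)=\{((X,v),(y,Y)):\ \mathcal A(X)-b_s=sv,\ \ (X,\,C_s-\mathcal A^*(y)-sY)\in\Gamma_r\}.
$$

An affine change of coordinates in each factor turns this into $\{((X,0),(y,S)):(X,S)\in\Gamma_r\}$. So it has dimension $M$ and bidegrees $\gamma_{r,j}$. Its flat limit $G_r(0)$ in $\mathbb P^M\times\mathbb P^M$ is an effective cycle over $\mathbb Q$ with the same bidegrees.

Let $(Q,q)$ range over all real values, and put

$$
\phi(Q,q)=\big((X_Q,\,q-y_q),\ (y_q,\,Q-X_Q)\big).
$$

This map is continuous and semialgebraic. The linear map $\pi((X,v),(y,Y))=(X+Y,y+v)$ is a left inverse. By Lemma 4.2, each value of $\phi$ lies in the support of some $G_r(0)$.

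Call a $\mathbb Q$-irreducible component $Z$ of some $G_r(0)$ *relevant* if $\phi^{-1}(Z)$ has an interior point. In that case the values of $\phi$ are Zariski dense in one geometric component of $Z$. The two projections of this component have dimensions at most $\dim S_p+m$ and $\dim S_d+N$. The same holds for its Galois conjugates. Hence

$$
\deg_jZ=0\quad\text{unless}\quad m-\dim S_d\le j\le m+\dim S_p.
$$

Also $\deg_jZ\le\gamma_{r,j}$ by effectivity. The restriction of $\pi$ to the affine part of $Z$ is dominant, and its degree is at most $\sum_j\deg_jZ$. This is at most the asserted bound.

The preimages under $\phi$ of the other components lie in a proper algebraic subset. Choose a rational line through the given $(Q,q)$ that is not contained in this subset and that meets the unramified locus of $\pi|_Z$ for every relevant $Z$. Along some sequence on this line tending to $(Q,q)$, the values of $\phi$ lie in one relevant $Z$. Continuity and Lemma 4.1 finish the proof. ■

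When both solutions are unique, this is the bound $\max_r\gamma_{r,m}$ of Nie, Ranestad and Sturmfels. Each further dimension of either solution set adds one neighboring term.

We can now answer the question posed in the introduction.

**Theorem 4.5** *Let $1\le m\le N$ and $h=\lceil n/2\rceil$. Take maxima over all instances of size $(n,m)$, that is, over all rational data with $\mathcal A$ surjective for which both programs in (1) are solvable with equal values.*

1. *We have $\max\deg X_Q=\max_re_r$ and $\max\deg y_q=\max_rf_r$.*

2. *The maximum $\mathcal D(n,m)$ of $\deg(X_Q,y_q)$ satisfies*
$$
\tfrac12d_h\le\mathcal D(n,m)\le d_h\le\max\deg X_Q+\max\deg y_q.
$$

3. *If $\min\{m,N-m\}\le\binom{h+1}2$, then $\mathcal D(n,m)=d_h$. In particular, for fixed $m$,*
$$
\mathcal D(n,m)=\big(1+O(1/n)\big)\binom nh\frac{(n^2/4)^m}{m!}.
$$

*Proof.* Fix an instance and one of the three pairs $(\theta,\tau)$. After $S$ is replaced by $sS$, a solution of (9) solves (7) for some $r$, with data

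$$
\omega(s)=(\mathcal A_s/s,\ \theta Q-C_s/s,\ \tau q+b_s/s).
$$

Choose rational $(\mathcal A',b',C')$ so that $\omega(1)$ is generic for every $r$. Then choose $s_i\to0^+$ along which $r$ is constant. Lemmas 3.3, 4.1 and 4.2 give, in the three cases,

$$
\deg(X_Q,y_q)\le\max_rd_r,\qquad\deg X_Q\le\max_re_r,\qquad\deg y_q\le\max_rf_r.
$$

Together with Lemma 4.3, this proves part 1.

The numbers $\lambda_{k,j}(n)$ are nonnegative by Lemma 3.1. Each $\binom{n-2k}{r-k}$ is largest at $r=h$ and at $r=n-h$. Thus $\max_rd_r=d_h=d_{n-h}$. By (4),

$$
e_h+f_h=d_h+\gamma_{h,m}\ge d_h.
$$

Since $\mathcal D(n,m)\ge\max\{e_h,f_h\}$, part 2 follows.

If $m\le\binom{h+1}2$, then (3) gives $e_h=d_h$. If $N-m\le\binom{h+1}2$, then (3) gives

$$
f_{n-h}=\sum_j\gamma_{n-h,j}\ge\deg\Gamma_{n-h}\ge d_{n-h},
$$

because $d_{n-h}$ counts the points of a finite linear section of $\Gamma_{n-h}$. In either case Lemma 4.3 shows that the upper bound is attained.

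For fixed $m$, the first condition holds for all large $n$. The asymptotic formula then follows from Lemma 2.1 and $\binom{n-2k}{h-k}=4^{-k}\binom nh(1+O(1/n))$. ■

For example, $\mathcal D(n,1)=\binom nh\big(1+\lfloor n^2/4\rfloor\big)$. For $n=4$ the results are as follows. An interval marks a value that we have not determined exactly.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| generic SDP, $\max_r\gamma_{r,m}$ | 4 | 12 | 16 | 30 | 42 | 30 | 16 | 12 | 4 |
| $\max\deg X_Q$ | 30 | 74 | 110 | 112 | 82 | 40 | 32 | 16 | 4 |
| $\max\deg y_q$ | 4 | 16 | 32 | 40 | 82 | 112 | 122 | 122 | 122 |
| $\mathcal D(4,m)$ | 30 | 74 | 110 | 112–122 | 82–122 | 112–122 | 122 | 122 | 122 |
| generic number of solutions of (2) | 64 | 140 | 192 | 204 | 204 | 204 | 204 | 204 | 204 |

## References

[1] S. Basu and A. Mohammad-Nezhad, (2022) *On the central path of semidefinite optimization: degree and worst-case convergence rate*, SIAM J. Appl. Algebra Geom., 6; arXiv:2105.06630.

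[2] H.-C. Graf von Bothmer and K. Ranestad, (2009) *A general formula for the algebraic degree in semidefinite programming*, Bull. Lond. Math. Soc., 41, pp. 193-197.

[3] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. R. Thomas, (2016) *The Euclidean distance degree of an algebraic variety*, Found. Comput. Math., 16, pp. 99-149.

[4] W. Fulton, (1998) *Intersection Theory*, second edition, Springer, Berlin.

[5] S. Hoşten, I. Shankar and A. Torres, (2021) *The degree of the central curve in semidefinite, linear, and quadratic programming*, Le Matematiche, 76.

[6] S. Lang, (1983) *Fundamentals of Diophantine Geometry*, Springer, New York.

[7] A. Lin, (2007) *Projection onto the solution set of semidefinite programs*, Adv. Model. Optim., 9, no. 1.

[8] L. Manivel, M. Michałek, L. Monin, T. Seynnaeve and M. Vodička, (2024) *Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming*, J. Eur. Math. Soc., 26.

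[9] L. G. Maxim, J. I. Rodriguez and B. Wang, (2020) *Defect of Euclidean distance degree*, Adv. in Appl. Math., 121; arXiv:1905.06758.

[10] L. G. Maxim, J. I. Rodriguez and B. Wang, (2026) *Euclidean distance degree defect of singular projective varieties*, arXiv:2605.13726.

[11] J. Nie, K. Ranestad and B. Sturmfels, (2010) *The algebraic degree of semidefinite programming*, Math. Program., 122, pp. 379-405.

[12] G. Ottaviani, P.-J. Spaenlehauer and B. Sturmfels, (2014) *Exact solutions in structured low-rank approximation*, SIAM J. Matrix Anal. Appl., 35, pp. 1521-1542.

[13] Y.-B. Zhao and D. Li, (2002) *Locating the least 2-norm solution of linear programs via a path-following method*, SIAM J. Optim., 12, pp. 893-912.
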